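# Average Consensus with Pairwise Secrets and Bounded Noise Variance: Privacy Lower Bounds and Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state masked by uniform noise of variance $\sigma^2$ can be estimated to within a small $\epsilon$ with probability $\delta_0=\epsilon/(\sqrt3\sigma)$. The OPAC algorithm of He, Cai, Zhao, Cheng and Guan aims to keep this level throughout a consensus process, using secrets of unrestricted size shared by neighbors. We ask what is possible when the total noise added by each node has variance at most $\sigma^2$. We consider all exact noise-adding algorithms in which nodes compute their noise from private coins and independent pairwise secrets, with arbitrary distributions. Three limits are proved, stated here for $\epsilon/\sigma\to0$. First, against an eavesdropper, all nodes can attain $\delta_0$ if and only if the network has a perfect matching. Second, on every network, every node has a neighbor that, by eavesdropping, succeeds with probability at least $1.328\,\delta_0$. An explicit algorithm attains $1.376\,\delta_0$ on regular bipartite networks of large degree. Third, if public randomness is drawn after the curious neighbor is fixed, the optimum on $d$-regular bipartite networks is $(1+\Theta(\log d/d))\,\delta_0$.

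## I. Introduction

Average consensus lets the nodes of a network compute the mean of their initial states by exchanging values with their neighbors. When the states are sensitive, each node adds noise to what it sends. The noises must cancel if the mean is to be exact, and an attacker can exploit this cancellation.

Mo and Murray [2] obtained the exact mean with decaying noises that sum to zero at each node. Nozari et al. [3] showed that exactness rules out differential privacy. He et al. [1] measured privacy instead by the probability $\delta$ of estimating a state to within $\epsilon$. They proved that, for given variance and small $\epsilon$, uniform noise is best for one message, with

$$\delta_0=\frac{\epsilon}{\sqrt3\,\sigma}.$$

This analysis was developed in [4], and a related optimality result for a single release appears in [5]. To resist a neighbor who overhears all inputs to a node's update, the OPAC algorithm of [1] adds secret offsets that cancel along each edge. Pairwise masks are also used in [6], with modular arithmetic, and in [7], [8], with Gaussian laws. Leakage measured by mutual information is bounded in [9], [10].

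The conclusion in [1] that OPAC retains $\delta_0$ treats an unknown offset as a real number about which nothing is known. In effect the offset has infinite variance, although the value $\delta_0$ comes from a variance constraint. We determine how much of the conclusion survives when the offset obeys that constraint too.

The best earlier tool we know for this question is the classical bound $1/(\sqrt{12}\sigma)$ on the maximum of a density (see [11]). For small $\epsilon$, it gives $\sqrt{d/(d-1)}\,\delta_0$ against one of $d$ neighbors. This leaves open that $\delta_0$ is approached on dense networks. Our contributions, for the algorithms of Definition II.1, are as follows.

- Against an eavesdropper who holds no secret, and for $\epsilon\le\sigma/3$, all nodes can attain $\delta_0$ exactly when the graph has a perfect matching. Otherwise there is a gap that does not shrink with the network size.
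- Against one curious neighbor who also eavesdrops, the disclosure probability is at least $1.328\,\epsilon/\sqrt{3\sigma^2+2\epsilon^2}$ on every graph. No symmetry or smoothness of the noise is assumed.
- On regular bipartite graphs, we give an algorithm that comes within $3.6\%$ of this bound as the degree grows and $\epsilon/\sigma\to0$.
- If the nodes draw public randomness after the curious neighbor is fixed, the optimal relative excess over $\delta_0$ on $d$-regular bipartite graphs has order exactly $\log d/d$, as $\epsilon/\sigma\to0$.

Section II gives the model. Section III proves the lower bounds, and Section IV presents the algorithms. Section V compares the constants, and Section VI concludes.

## II. Preliminaries and Problem Formulation

Let $G=(V,E)$ be a finite, simple, connected graph with at least three nodes. The neighbor set of node $i$ is $N_i$.

### A. Average Consensus

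Let $W=(w_{ij})$ be doubly stochastic, with positive entries exactly on the diagonal and the edges. Then $W^kx$ converges to the constant vector whose entries are the mean of $x$. The general privacy-preserving average consensus (GPAC) iteration of [1] is

$$x_i^+(k)=x_i(k)+\theta_i(k),\qquad x(k+1)=Wx^+(k), \tag{1}$$

where node $i$ broadcasts $x_i^+(k)$.

Node $i$ holds private coins $\omega_i$, and the two ends of each edge share a secret $K_{ij}=K_{ji}$. The coins and the secrets of the different nodes and edges are mutually independent. Their laws are arbitrary but do not depend on $x(0)$.

**Definition II.1.** Iteration (1) is a *pairwise algorithm with budget $\sigma^2$* if the following hold.

1. Each $\theta_i(k)$ is a measurable function of $\omega_i$ and $(K_{ij})_{j\in N_i}$.
2. Almost surely, each series $s_i=\sum_{k\ge0}\theta_i(k)$ converges, and all states converge to the mean of $x(0)$.
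3. $\mathbf{Var}(s_i)\le\sigma^2$ for every $i$.

It is a *coordinated algorithm* if the noises may also depend on a public random variable $Z$, independent of all coins and secrets. Either kind may be tailored to $G$, $\sigma$ and $\epsilon$.

In OPAC, $K_{ij}$ is a pair of secret functions $(F_{ij},F_{ji})$, evaluated at public constants $z_{ij},z_{ji}$, and

$$s_i=\sum_{j\in N_i}\big[F_{ij}(z_{ij})-F_{ji}(z_{ji})\big].$$

Condition 3 is the constraint that we add to [1], where only the first noise has a prescribed variance in the optimization. By Fatou's lemma, it holds whenever all partial sums of the noise have second moment at most $\sigma^2$, as they do in [2].

### B. Privacy Definitions

Fix a set $C$ of curious nodes and a node $i\notin C$. The attacker knows $G$, $W$ and the algorithm. It sees all broadcasts, the states, coins and secrets of the nodes in $C$, and $Z$ if there is one. The case $C=\emptyset$ is a pure eavesdropper.

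**Definition II.2.** The *disclosure probability* is

$$\delta_{i,C}=\sup_{\hat x}\ \inf_{x(0)\in\mathbb R^V}\Pr\{|\hat x-x_i(0)|\le\epsilon\},$$

where $\hat x$ ranges over measurable functions of the attacker's information.

The infimum expresses the assumption of [1] that nothing is known in advance about the states. A lower bound on $\delta_{i,C}$ therefore holds under every prior on the states.

Write $Q(X)=\max_c\Pr\{|X-c|\le\epsilon\}$. We use two elementary facts.

- **(F1)** Adding an independent variable cannot increase $Q$, and it preserves any upper bound on a density.
- **(F2)** If $\xi$ is uniform on $[-\epsilon,\epsilon]$ and independent of $X$, then $X+\xi$ has a density bounded by $Q(X)/(2\epsilon)$.

### C. Problem Formulation

We ask how close $\delta_{i,C}$ can be to $\delta_0$ in three cases: i) pairwise algorithms with $C=\emptyset$; ii) pairwise algorithms with one curious neighbor; iii) coordinated algorithms with one curious neighbor. In the last case, $C$ does not depend on $Z$.

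## III. Privacy Analysis of Pairwise Algorithms

### A. Structure of the Noise

Exactness forces the total noise to be a sum of edge terms. This is a real-valued counterpart of the token-counting rigidity of Renou and Beigi [12, Theorem 1]. We prove it by the standard Hoeffding projection.

**Lemma III.1.** In a pairwise algorithm, put $r_{ij}=\mathbf E[s_i\mid K_{ij}]-\mathbf Es_i$. Then, almost surely,

$$r_{ji}=-r_{ij},\qquad s_i=\mathbf Es_i+\sum_{j\in N_i}r_{ij}.$$

*Proof.* By (1),

$$\sum_lx_l(k+1)=\sum_lx_l(0)+\sum_l\sum_{k'\le k}\theta_l(k').$$

Exactness gives $\sum_ls_l=0$, and hence $\sum_l(s_l-\mathbf Es_l)=0$.

Condition this identity on $K_{ij}$. Only $s_i$ and $s_j$ depend on that secret, so $r_{ij}+r_{ji}=0$.

Now condition it on $\omega_i$ and all secrets of node $i$. A neighbor $j$ shares only $K_{ij}$ with $i$, and other nodes share nothing. Thus $s_i-\mathbf Es_i+\sum_{j\in N_i}r_{ji}=0$. ∎

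For fixed $i$, the $r_{ij}$ are therefore independent and centered, with total variance at most $\sigma^2$.

**Lemma III.2.** Every pairwise algorithm satisfies

$$\delta_{i,C}\ \ge\ Q\Big(\sum_{j\in N_i\setminus C}r_{ij}\Big), \tag{2}$$

with equality if $\theta(k)=0$ for all $k\ge1$. The same holds for coordinated algorithms, with the right side computed given $Z$ and then averaged over $Z$.

*Proof.* As in [1, Sec. III-C], the attacker computes $x_i(k)$ for $k\ge1$ from the preceding broadcasts. This reveals $\theta_i(k)$ for $k\ge1$, and so reveals

$$x_i^+(0)+\sum_{k\ge1}\theta_i(k)=x_i(0)+s_i.$$

It subtracts $\mathbf Es_i$, the terms $r_{ij}$ with $j\in C\cap N_i$, and the smallest maximizer $c$ in the definition of $Q$. This proves (2).

Suppose now that noise is added only at $k=0$. Let $H=V\setminus C$, set $x_C(0)=0$, and draw $x_H(0)$ uniformly from $[-R,R]^H$. The attacker's information is a function of $y=x_H(0)+s_H$ and the coins and secrets $\mathcal K$ of $C$. After a change of variables from $x_H(0)$ to $y$, its success probability is at most

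$$\Pr\{\|s\|_\infty>B\}+\frac1{(2R)^{|H|}}\int_{[-R-B,R+B]^H}\Pr\{|s_i+\hat x(y,\mathcal K)-y_i|\le\epsilon\}\,dy$$

for any $B>0$. The sum in (2) is independent of $\mathcal K$, and the rest of $s_i$ is a function of $\mathcal K$. So the integrand is at most the right side of (2). Let $R\to\infty$ and then $B\to\infty$.

For a coordinated algorithm, apply Lemma III.1 given $Z$, let $c$ depend on $Z$, and include $Z$ in $\mathcal K$. ∎

The attack uses only the weights of node $i$ and the broadcasts of $i$ and its neighbors, together with the secrets of $C$. Apart from those secrets, this is the information set $\mathcal I_i^1$ of [1].

We also need a stability form of the optimality of uniform noise.

**Lemma III.3.** Let $S$ be centered, with finite variance and density at most $1/2$. There is a variable $U$, uniform on $[-1,1]$, such that

$$\mathbf E|S-U|+\mathbf E(S-U)^2\le\mathbf ES^2-\tfrac13 .$$

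*Proof.* Let $F$ be the distribution function of $S$, and put $U=2F(S)-1$. Since $2F$ is $1$-Lipschitz, $S=U+D(U)$ almost surely, where $D$ is nondecreasing and $\mathbf ED(U)=0$.

The function $\Phi(u)=\frac12\int_u^1D$ is concave, vanishes at $\pm1$, and has maximum $\frac12\mathbf E|D|$. Integration by parts and concavity give

$$\mathbf E[UD]=\int_{-1}^1\Phi\ \ge\ \max\Phi=\tfrac12\mathbf E|D|.$$

Substitute this in $\mathbf ES^2-\frac13=2\mathbf E[UD]+\mathbf ED^2$. ∎

### B. Privacy Against an Eavesdropper

**Theorem III.4.** Let $0<\epsilon\le\sigma$, and suppose that $G$ has no perfect matching. In every pairwise algorithm with budget $\sigma^2$, some node $i$ has

$$\delta_{i,\emptyset}>\frac{1.02\,\epsilon}{\sqrt{3\sigma^2+\epsilon^2}}. \tag{3}$$

*Proof.* Suppose that no node satisfies (3). We construct a perfect matching. Rescale so that $\sqrt{3\sigma^2+\epsilon^2}=1.02$, which gives $\epsilon\le0.51$.

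Fix $i$, and let $S=\xi+\sum_{j\in N_i}r_{ij}$ with $\xi$ as in (F2). By (2), $S$ has density at most $1/2$. Its variance is at most $1.02^2/3=0.3468$. Lemma III.3 therefore gives $\mathbf E|S-U|\le0.0135$.

Let $\varphi$ be the characteristic function of $S$. That of $U$ is $\sin u/u$, which has value $0$ and derivative $-1/\pi$ at $u=\pi$. We have

$$|e^{\mathrm i\pi S}-e^{\mathrm i\pi U}|\le\pi|S-U|,\qquad |Se^{\mathrm i\pi S}-Ue^{\mathrm i\pi U}|\le(1+\pi)|S-U|.$$

It follows that

$$|\varphi(\pi)|<0.043,\qquad|\varphi'(\pi)|>0.262.$$

Write $\varphi=\prod_l\varphi_l$, with one factor for each summand of $S$. A centered summand $X$ of variance $v_l$ has

$$|\varphi_l'(\pi)|=|\mathbf E[X(e^{\mathrm i\pi X}-1)]|\le\pi v_l.$$

The product rule now gives

$$0.262<0.3468\,\pi\,\max_l\prod_{l'\ne l}|\varphi_{l'}(\pi)|.$$

For a maximizing $l$, the product exceeds $0.24$. Thus every other factor has modulus above $0.24$, while $|\varphi_l(\pi)|<0.043/0.24<0.18$. Exactly one factor has modulus below $1/5$.

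This is not the factor of $\xi$, which is at least $1-\pi^2\epsilon^2/6>1/2$. Hence each node $i$ lies on exactly one edge with

$$|\mathbf Ee^{\mathrm i\pi r_{ij}}|<1/5.$$

Since $r_{ji}=-r_{ij}$, this condition is the same at both ends of an edge. The edges that satisfy it form a perfect matching, a contradiction. ∎

For $\epsilon\le\sigma/3$, the right side of (3) exceeds $\delta_0$. Conversely, uniform secrets on a perfect matching attain $\delta_0$ (Theorem IV.1 with $d=1$, $t=0$). So in this range, **all nodes can attain $\delta_0$ against an eavesdropper if and only if $G$ has a perfect matching.** In particular, no network of odd order can, even a complete one.

### C. Privacy Against One Curious Neighbor

A curious neighbor removes one summand from the noise. We show that the sums left by such removals cannot all be nearly as flat as a uniform law of the full variance.

Let $X_1,\dots,X_N$ be independent and centered, with finite variances $v_j$ and sum $S$. For a bounded or Lipschitz function $\psi$, put $g_j(x)=\mathbf E\psi(S-X_j+x)$. Independence gives

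$$\mathbf E[S\psi(S)]=\sum_j\mathbf E\big[X_j\big(g_j(X_j)-g_j(0)\big)\big]. \tag{4}$$

This identity underlies the zero-bias transformation [13]. We combine it with a fourth-moment argument of the usual kind (see [14]). The difficulty is that the summands need not have fourth moments. We show that an extremal family does.

**Lemma III.5.** If $N\ge2$ and every $S-X_j$ has a density bounded by $M$, then

$$M\sqrt{\mathbf{Var}(S)}>0.3835 .$$

*Proof.* **Step 1: an extremal family.** Fix $N$, scale to $M=1$, and take a sequence of admissible families whose total variance tends to its infimum. The laws of the summands are tight, so along a subsequence they converge weakly.

The limits are centered, by uniform integrability, and their total variance is at most the infimum. A density bound of $1$ is equivalent to $\Pr\{\cdot\in O\}\le|O|$ for all open sets $O$, and this passes to weak limits. The infimum is thus attained. It is positive, since a variable with a density is not constant.

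After rescaling, we may assume that $\sum_jv_j=1$ and that the family minimizes $M^2\,\mathbf{Var}(S)$ among families of $N$ summands.

**Step 2: the first absolute moment.** For $\psi=\operatorname{sgn}$, each $g_j$ is $2M$-Lipschitz. So (4) gives

$$\mathbf E|S|\le2M. \tag{5}$$

**Step 3: the fourth moment.** Put $Y_j=X_j^2-v_j$ and fix $\lambda\ge0$. Since $\mathbf EY_j=0$, we have $p_j:=\Pr\{Y_j>\lambda\}<1$. Define

$$q=\sum_j\frac{p_j}{1-p_j},\qquad a=\sum_j\frac{\mathbf E[Y_j\mathbf 1\{Y_j>\lambda\}]}{1-p_j}.$$

Condition each $X_j$ on $\{Y_j\le\lambda\}$. The new variables are independent, and their second moments sum to $1-a$. Any $N-1$ of them have a sum with density at most

$$M\prod_j(1-p_j)^{-1}\le Me^q.$$

Centering them preserves this bound and cannot increase their second moments. Minimality therefore gives $e^{2q}(1-a)\ge1$. Consequently

$$\sum_j\mathbf E(Y_j-\lambda)_+\le a-\lambda q\le\int_0^q(2e^{-2u}-\lambda)\,du\le\int_0^\infty(2e^{-2u}-\lambda)_+\,du .$$

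Integrating over $\lambda\ge0$ and multiplying by $2$ yields

$$\sum_j\mathbf E\big[(Y_j)_+^2\big]\le\int_0^\infty4e^{-4u}\,du=1.$$

Since $Y_j\ge-v_j$, we get $\sum_j\mathbf EY_j^2\le1+\sum_jv_j^2$. Hence

$$\mathbf ES^4=3+\sum_j\big(\mathbf EY_j^2-2v_j^2\big)\le4. \tag{6}$$

**Step 4: a polynomial comparison.** Let

$$P(x)=(1.2-x)(x-2.5)^2(x+6.2)=46.5-68.45x+26.19x^2-x^4.$$

By (5), (6) and $\mathbf ES^2=1$,

$$\mathbf EP(|S|)\ge68.69-136.9M.$$

On the other hand, $P\ge0$ on $[0,1.2]$ and $P\le0$ on $[1.2,\infty)$. By (F1), $|S|$ has density at most $2M$. Thus

$$\mathbf EP(|S|)\le2M\int_0^{1.2}P(x)\,dx=42.207552\,M.$$

Together these give $M\ge68.69/179.107552>0.3835$. ∎

**Theorem III.6.** Consider any pairwise algorithm with budget $\sigma^2$, on any graph. For every $\epsilon>0$ and every node $i$, some neighbor $j$ has

$$\delta_{i,\{j\}}\ge\frac{1.328\,\epsilon}{\sqrt{3\sigma^2+2\epsilon^2}}. \tag{7}$$

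*Proof.* Let $R=\sum_{j\in N_i}r_{ij}$ and $q^*=\max_jQ(R-r_{ij})$. By (F1), $Q(R)\le q^*$.

Add two independent copies $\xi,\xi'$ of the variable in (F2) to the family $(r_{ij})_{j\in N_i}$. Deleting any one member leaves at least one of these copies, so the remaining sum has density at most $q^*/(2\epsilon)$. The total variance is at most $\sigma^2+2\epsilon^2/3$. Lemma III.5 gives

$$q^*\ge\frac{0.767\,\epsilon}{\sqrt{\sigma^2+2\epsilon^2/3}}.$$

Apply (2) and $0.767\sqrt3>1.328$. ∎

**Remark III.7.** The right side of (7) exceeds $\delta_0$ for all $\epsilon\le\sigma$. The proof also shows what the guarantee of OPAC costs. With independent secrets and offsets of finite variance, node $i$ can have disclosure probability at most $\epsilon/(\sqrt3\sigma)$ against each neighbor only if

$$\mathbf{Var}(s_i)\ge1.76\,\sigma^2-\tfrac23\epsilon^2 .$$

### D. Privacy with Public Randomness

Public randomness can assign the important secrets to random edges, so that a fixed neighbor rarely holds one. The relevant quantity is then the total damage over all deletions. The next lemma shows that this total grows logarithmically as the noise approaches the uniform law. Exact factorizations of that law were described by Lewis [15]. Here we need a quantitative statement about approximate ones.

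**Lemma III.8.** Let $X_1,\dots,X_N$ be independent and centered. Suppose that their sum $S$ has density at most $1/2$, and that $\mathbf ES^2\le\frac13+\Delta$ with $\Delta>0$. Suppose also that $S-X_j$ has density at most $L_j/2$, where $L_j\ge1$. Then

$$\sum_j(L_j-1)\ge\frac1{24}\ln\frac1\Delta-3. \tag{8}$$

*Proof.* Put $\rho=\Delta^{1/12}$ and $\tau=\rho^3$. We may assume $\rho<1/400$, since otherwise the right side of (8) is negative. Lemma III.3 and Markov's inequality give

$$\Pr\{|S-U|\ge\tau\}\le\Delta/\tau=\tau^3.$$

**Step 1: each summand has mass near both of its ends.** Fix $j$ and let $Y=S-X_j$. Choose $a_j$ with $\Pr\{X_j<a_j\}\le\tau\le\Pr\{X_j\le a_j\}$, and choose $a'$ likewise for $Y$. Then

$$\Pr\{S\le a_j+a'\}\ge\tau^2>\tau^3\ge\Pr\{S\le-1-\tau\},$$

so $a_j+a'>-1-\tau$. Also,

$$\Pr\{S\le-1+27\tau\}\ge\Pr\{U\le-1+26\tau\}-\tau^3\ge12.5\tau.$$

Remove from this event the cases $X_j<a_j$ and $Y<a'$. What remains has probability at least $10.5\tau$, and on it both $X_j-a_j$ and $Y-a'$ lie in $[0,28\tau]$. The condition on $Y$ has probability at most $14L_j\tau$. By independence,

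$$\Pr\{a_j\le X_j\le a_j+28\tau\}\ge\frac3{4L_j}. \tag{9}$$

By reflection, there is $b_j$ with $\Pr\{X_j>b_j\}\le\tau$ and

$$\Pr\{b_j-28\tau\le X_j\le b_j\}\ge\frac3{4L_j}.$$

**Step 2: summands with small $L_j$ have little total variance.** Let $J=\{j:L_j\ge3/2\}$ and $T=\sum_{j\notin J}X_j$.

For $j\notin J$, the two intervals in Step 1 each have probability above $1/2$, so they meet. Thus $0\le b_j-a_j\le56\tau$, and $X_j\in[a_j,b_j]$ with probability at least $1-2\tau$. Put $h=60\tau$. The density bound on $S$ gives, for every real $x$,

$$\Pr\{|S-X_j+x|\le1-h\}\le\tfrac12(2-2h+56\tau)+2\tau=1-\tfrac h2 .$$

Apply (4) with $\psi(s)=\operatorname{sgn}(s)(|s|-1+h)_+$. Here $g_j'(x)=\Pr\{|S-X_j+x|>1-h\}$. This is nonnegative for all $j$, and at least $h/2$ for $j\notin J$. Hence

$$\tfrac h2\,\mathbf{Var}(T)\le\mathbf E[S\psi(S)].$$

We have $S\psi(S)\le|\psi(S)|+\psi(S)^2$ and $|\psi(S)|\le|\psi(U)|+|S-U|$. By Lemma III.3,

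$$\mathbf E[S\psi(S)]\le\tfrac12h^2+\tfrac23h^3+2\Delta\le h^2.$$

So $\mathbf{Var}(T)\le120\tau$, and Chebyshev's inequality gives $\Pr\{|T|>\rho\}\le120\rho<1/2$.

**Step 3: the other summands are rarely all near their lower ends.** If $|J|>1/\rho$, the left side of (8) exceeds $1/(2\rho)$, which suffices. So assume $|J|\tau\le\rho^2$, and put $\alpha=\sum_{j\in J}a_j$. A union bound gives

$$\Pr\{S<\alpha-\rho\}\le\rho^2+120\rho.$$

Since $S$ has density at most $1/2$, it follows that

$$\Pr\{S\le\alpha+28\rho^2+\rho\}\le121\rho+15\rho^2\le122\rho .$$

This event occurs whenever $T\le\rho$ and all the events in (9) with $j\in J$ occur. By independence,

$$\frac12\prod_{j\in J}\frac3{4L_j}\le122\rho.$$

For $L\ge3/2$, we have $\ln(4L/3)\le4L/3-1\le2(L-1)$. Therefore

$$\sum_{j\in J}(L_j-1)\ge\frac12\ln\frac1{244\rho}\ge\frac1{24}\ln\frac1\Delta-3.\qquad∎$$

**Theorem III.9.** Consider any coordinated algorithm with budget $\sigma^2$, on any graph. For every $\epsilon>0$ and every node $i$ of degree $d$, some neighbor $j$ has

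$$\delta_{i,\{j\}}\ge\Big(1+\frac{\ln d}{528\,d}\Big)\frac{\epsilon}{\sqrt{3\sigma^2+2\epsilon^2}} .$$

*Proof.* Condition on $Z=z$. Let $R=\sum_jr_{ij}$, with conditional variance $\sigma_z^2$. Put $q=Q(R)$ and $L_j=Q(R-r_{ij})/q\ge1$, and define

$$S=\frac q\epsilon\,(R+\xi+\xi').$$

By (F1) and (F2), $S$ has density at most $1/2$, and this remains true after deleting the term $\xi$ or $\xi'$. Deleting the term $r_{ij}$ leaves density at most $L_j/2$.

Write $\mathbf ES^2=\frac13+\Delta$, where $\Delta\ge0$ by Lemma III.3. Solving for $q$ gives

$$\frac1d\sum_{j\in N_i}Q(R-r_{ij})=\frac{\kappa\,\epsilon}{\sqrt{3\sigma_z^2+2\epsilon^2}},\qquad \kappa=\frac1d\sum_{j\in N_i}L_j\sqrt{1+3\Delta}. \tag{10}$$

Each term $L_j\sqrt{1+3\Delta}$ is at least $1$, and by Lemma III.5 the largest exceeds $1.328$. Thus

$$d(\kappa-1)\ge0.328. \tag{11}$$

If $\Delta\ge d^{-1/2}$, then $\kappa\ge1+d^{-1/2}$. Otherwise Lemma III.8 applies with $d^{-1/2}$ in place of $\Delta$, and with $L=1$ for $\xi$ and $\xi'$. In both cases,

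$$d(\kappa-1)\ge\tfrac1{48}\ln d-3. \tag{12}$$

Adding ten times (11) to (12) gives $d(\kappa-1)\ge(\ln d)/528$.

Finally, average (10) over $Z$. Since $\mathbf E\sigma_Z^2\le\sigma^2$, Jensen's inequality and Lemma III.2 give the claimed bound for the average of $\delta_{i,\{j\}}$ over $j\in N_i$. ∎

### E. Further Discussion on Privacy

The order of choices matters in Theorem III.9. If the attacker selects the neighbor after seeing $Z$, then (7) holds again, by conditioning on $Z$ and Jensen's inequality.

The bounds rely on the independence of the edge secrets and on the budget for $s_i$. They do not cover noise supplied by a trusted dealer, noise produced by secure interactive computation, or modular masking of bounded inputs as in [6]. They also do not contradict the analysis of [1] with offsets of unlimited size.

## IV. Algorithms with Bounded Noise Variance

### A. Algorithm Design

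Both algorithms use edge variables $r_{ij}=-r_{ji}$, independent across edges (given $Z$, if it is used) and zero on unused edges. Each node sets

$$\theta_i(0)=\sum_{j\in N_i}r_{ij},\qquad\theta_i(k)=0\quad(k\ge1). \tag{13}$$

The first algorithm makes the density of the noise flat at its top after $t$ secrets are removed.

**Algorithm 1 (beta secrets).** Take a spanning $d$-regular bipartite subgraph with sides $V_+,V_-$, and an integer $0\le t<d$.

1. Put $m=d-t$ and $A=\sigma\,\frac{m+1}m\sqrt{\frac{2m+1}d}$.
2. Give each edge of the subgraph a secret $K_{ij}$, uniform on $[0,1]$.
3. For $i\in V_+$, set $r_{ij}=-r_{ji}=A\big(K_{ij}^m-\frac1{m+1}\big)$.
4. Run (1) with (13).

For $m=2$, this uses the inverse square-root density known from the autoconvolution problem of Schinzel and Schmidt [16].

The second algorithm distributes the binary digits of a uniform variable over randomly chosen edges.

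**Algorithm 2 (rotating digits).** Take $d\ge3$ edge-disjoint perfect matchings, indexed modulo $d$.

1. Put $p=\lceil\log_4d\rceil$ and $A=\sqrt3\,\sigma/\sqrt{1+4^{-p}}$. Note that $p+2\le d$.
2. Draw a public $Z$, uniform modulo $d$.
3. For $l=1,\dots,p$, give each edge of matching $Z+l$ the value $\pm2^{-l}A$, with a secret fair sign.
4. Give each edge of matchings $Z+p+1$ and $Z+p+2$ a secret value uniform on $[-2^{-p}A,2^{-p}A]$.
5. Run (1) with (13).

### B. Convergence and Privacy Analysis

In both algorithms, $\sum_i\theta_i(0)=0$ and $x(k)=W^k(x(0)+\theta(0))$ for $k\ge1$. The states therefore converge to the exact mean.

**Theorem IV.1.** Algorithm 1 is a pairwise algorithm with budget $\sigma^2$. For all $\epsilon>0$, all $C$ with $|C|\le t$, and all $i\notin C$,

$$\delta_{i,C}\le\beta_m\sqrt{\frac d{d-t}}\;\delta_0,\qquad \beta_m=\frac{\sqrt6\;\Gamma(1+1/m)^m}{(1+1/m)\sqrt{1+1/(2m)}} .$$

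Moreover, $\beta_1=1$ and $\beta_m<\sqrt6\,e^{-\gamma}<1.3754$ for all $m$, where $\gamma$ is Euler's constant.

*Proof.* The variance of $K_{ij}^m$ is $m^2/((m+1)^2(2m+1))$, so $\mathbf{Var}(s_i)=\sigma^2$.

Put $u=1/m$. The density of $K_{ij}^m$ is bounded by $f(y)=uy^{u-1}\mathbf 1\{y>0\}$. By the beta integral, the $m$-fold convolution of $f$ at $y>0$ is

$$\frac{(u\Gamma(u))^m}{\Gamma(mu)}\,y^{mu-1}=\Gamma(1+u)^m .$$

At least $m$ of the edge terms of node $i$ are unknown to $C$, and all enter with the same sign. By (F1), the sum of the unknown terms has density at most $\Gamma(1+u)^m/A$. The equality case of Lemma III.2 gives

$$\delta_{i,C}\le2\epsilon\,\Gamma(1+u)^m/A,$$

which is the stated bound.

Direct substitution gives $\beta_1=1$. The Weierstrass product gives

$$\ln\Gamma(1+u)=-\gamma u+\sum_{l\ge1}\Big(\frac ul-\ln\Big(1+\frac ul\Big)\Big)\le-\gamma u+\frac{\pi^2}{12}u^2 .$$

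By concavity on $[0,1]$, we also have $\ln(1+u)+\frac12\ln(1+u/2)\ge\frac u2\ln6$. Hence

$$\ln\frac{\beta_m}{\sqrt6\,e^{-\gamma}}\le\Big(\frac{\pi^2}{12}-\frac{\ln6}2\Big)u<0.\qquad∎$$

The constant $e^{-\gamma}$ is the familiar height of the Dickman density.

**Theorem IV.2.** Algorithm 2 is a coordinated algorithm with budget $\sigma^2$. For all $\epsilon>0$ and all $j\ne i$,

$$\delta_{i,\{j\}}\le\Big(1+\frac{\lceil\log_4d\rceil}d\Big)\sqrt{1+\frac1d}\;\delta_0 .$$

*Proof.* At each node, the $p$ signed terms and one uniform term add up to a variable uniform on $[-A,A]$. With the second uniform term, the variance is $A^2(1+4^{-p})/3=\sigma^2$.

If $j$ holds no term of $i$, or holds one of the uniform terms, the remaining sum has density at most $1/(2A)$. If $j$ holds a sign, the bound is $1/A$, because conditioning on a fair sign at most doubles a density. The latter case has probability at most $p/d$ over $Z$.

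Lemma III.2 gives $\delta_{i,\{j\}}\le(1+p/d)\,\epsilon/A$. Now use $4^{-p}\le1/d$. ∎

**Remark IV.3.** A $d$-regular bipartite graph splits into $d$ perfect matchings, and so does a complete graph of even order $d+1$. On these graphs, Theorems III.9 and IV.2 show that the optimal value of $\max_{i\ne j}\delta_{i,\{j\}}/\delta_0$ over coordinated algorithms is $1+\Theta(\log d/d)$ as $\epsilon/\sigma\to0$.

## V. Performance Evaluation

The table gives $\delta/\delta_0$ for pairwise algorithms on a $d$-regular bipartite graph, with one curious neighbor and $\epsilon/\sigma\to0$. The entries are rounded values of closed formulas.

| Edge secrets | $d=2$ | $d=3$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|---|
| Gaussian, equal variances | 1.954 | 1.693 | 1.545 | 1.382 |
| Uniform, equal variances | 1.414 | 1.732 | 1.491 | 1.382 |
| Algorithm 1 | 1.414 | 1.405 | 1.394 | 1.375 |
| **Lower bound, Theorem III.6** | **1.328** | **1.328** | **1.328** | **1.328** |
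| Lower bound from variance alone | 1.414 | 1.225 | 1.118 | 1.000 |

The Gaussian row is $\sqrt{6/\pi}\sqrt{d/(d-1)}$. The uniform row uses the peak densities $1$, $1$ and $2/3$ of sums of one, two and four uniform variables of unit width, and the local central limit theorem.

The variance bound is already exact at $d=2$, and Theorem III.6 improves on it for every $d\ge3$. Since $\sqrt6e^{-\gamma}<\sqrt{6/\pi}$, Algorithm 1 improves on Gaussian secrets of equal variance at every degree, for small $\epsilon$.

## VI. Conclusions

We studied the guarantee of [1] when the total noise, generated from independent pairwise secrets, has bounded variance. For small $\epsilon$, the uniform-noise level is attainable against an eavesdropper exactly on graphs with a perfect matching. One curious neighbor raises the disclosure probability by at least about $32.8\%$ on every graph. Public randomness drawn after that neighbor is fixed reduces the optimal excess to order $\log d/d$ on $d$-regular bipartite graphs. We have not determined the exact constant against one curious neighbor without public randomness. On regular bipartite graphs of large degree, it lies between $1.328$ and $1.376$.
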